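# FALSE LIMITS OF NEWTON-LIKE METHODS FOR INVERSE EIGENVALUE PROBLEMS: CLASSIFICATION, STABILITY AND ABUNDANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the possible limits of the Newton-like method based on one-step inverse iteration, and of its inexact version, for symmetric inverse eigenvalue problems with distinct given eigenvalues. Suppose that the inverse power equations are solved to a tolerance $\tau<1$ and that the Jacobian residuals tend to zero. Then each given eigenvalue is either attained in the limit or lies in the central fraction $\tau$ of an interval between two eigenvalues of the limit matrix. For the exact method we characterize the nondegenerate false limits that are linearly attracting. For Gaussian data of large order $n$, the expected number of attracting false limits is at least $n^{\gamma\log n}$ times the expected number of solutions, where $\gamma>0$. For symmetric Toeplitz matrices, the exact method converges to a non-solution on an open set of spectra and initial guesses if and only if $n\ge5$. A safeguard requiring no extra linear solves removes all false limits.

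*AMS subject classification:* 65F18, 65F15, 65H10.

*Key words:* Inverse eigenvalue problem, inexact Newton-like method, false convergence, Toeplitz matrix, random matrix.

## 1 Introduction

Given real symmetric $n\times n$ matrices $A_1,\dots,A_n$ and a vector $\mathbf c\in\mathbb R^n$, write
$$A(\mathbf c)=\sum_{j=1}^n c_jA_j ,\tag{1.1}$$
and let $\boldsymbol\lambda(\mathbf c)$ be its vector of eigenvalues in increasing order. The inverse eigenvalue problem (IEP) asks for a solution of $\boldsymbol\lambda(\mathbf c)=\boldsymbol\lambda^*$. Throughout, the given eigenvalues satisfy $\lambda_1^*<\dots<\lambda_n^*$.

Friedland, Nocedal and Overton [7] replaced the eigen-decomposition in Newton's method by one inverse power step for each eigenvector. The resulting Newton-like method still converges quadratically near a solution with nonsingular Jacobian, see also [5]. Chan, Chung and Xu [4] showed that the convergence remains superlinear when the inverse power equations are solved only up to a residual of $1/4$. Later work treats inexact Cayley transforms [2], Ulm-like methods [13] and multiple eigenvalues [14]. These results are local. A backtracking version of the Cayley transform method, which is a different iteration, is studied in [11].

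In this paper we ask: *if the method of [4] converges, what is its limit?* For Newton's method the limit is always a solution. The closest earlier result that we know is the theorem of Parlett and Kahan on the symmetric Rayleigh quotient iteration [12, Theorem 4.9.1]. There the shifts can tend to the midpoint of two eigenvalues while the vectors alternate between the bisectors of two eigenvectors, but this regime is unstable. For nonsymmetric matrices that iteration can fail on open sets [3].

We first extend the midpoint alternative to the IEP and to inexact solves, with the sharp dependence on the tolerance. We then show that the instability does not extend, although all the matrices are symmetric. For the exact method, a nondegenerate bisector cycle is linearly attracting precisely when it uses neighbouring eigenvalues and an explicit matrix has its spectrum in the region $\operatorname{Re}z^2>5$. For Gaussian data these attractors outnumber the solutions, in expectation, by a superpolynomial factor. For the Toeplitz family used in the experiments of [4], they are reached from an open set of spectra and initial guesses in every order $n\ge5$, and in no smaller order.

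The methods are recalled in §2. In §3 we classify their limits and give the safeguard. Stability and counting are treated in §4, and Toeplitz matrices in §5. An integer example is worked out in §6.

## 2 The Newton-Like Methods

Let $\|\cdot\|$ be the 2-norm. For a tuple $P=(\mathbf p_1,\dots,\mathbf p_n)$ of unit vectors, let $J[P]$ have entries $\mathbf p_i^TA_j\mathbf p_i$, so that
$$(J[P]\mathbf c)_i=\mathbf p_i^TA(\mathbf c)\mathbf p_i .\tag{2.1}$$
We identify $\mathbf p_i$ with $-\mathbf p_i$ and put $\kappa=\max_P\|J[P]\|$. Let $Q(\mathbf c)$ be a tuple of ordered orthonormal eigenvectors of $A(\mathbf c)$. When the eigenvalues are simple, $J(\mathbf c)=J[Q(\mathbf c)]$ is the Jacobian of $\boldsymbol\lambda$.

**Algorithm 1: The Newton Method**

*For $k=0,1,\dots$, compute $Q(\mathbf c^k)$ and solve $J[Q(\mathbf c^k)]\mathbf c^{k+1}=\boldsymbol\lambda^*$.*

By (2.1), its iterates satisfy $\|\boldsymbol\lambda(\mathbf c^k)-\boldsymbol\lambda^*\|\le\kappa\|\mathbf c^{k+1}-\mathbf c^k\|$. Hence any limit solves the IEP.

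**Algorithm 2: The Newton-Like Method [7]**

1. *Put $P^0=Q(\mathbf c^0)$ and solve $J[P^0]\mathbf c^1=\boldsymbol\lambda^*$.*
2. *For $k=1,2,\dots$, with $\mathbf t_i^k=\mathbf r^k=\mathbf 0$:*

   (a) *For $1\le i\le n$, solve*
   $$(A(\mathbf c^k)-\lambda_i^*I)\mathbf v_i^k=\mathbf p_i^{k-1}+\mathbf t_i^k .\tag{2.2}$$

   (b) *Put $\omega_i^k=1/\|\mathbf v_i^k\|$, $\mathbf p_i^k=\omega_i^k\mathbf v_i^k$ and $J_k=J[P^k]$.*

   (c) *Solve*
   $$J_k\mathbf c^{k+1}=\boldsymbol\lambda^*+\mathbf r^k.\tag{2.3}$$

**Algorithm 3: The Inexact Newton-Like Method [4]**

*Fix $0\le\tau<1$ and $1<\beta\le2$. Proceed as in Algorithm 2, but accept any residuals with*
$$\|\mathbf t_i^k\|\le\tau,\qquad \|\mathbf r^k\|\le\omega_k^\beta,\qquad\text{where }\omega_k=\max_i\omega_i^k .$$

The choice in [4] is $\tau=1/4$. Every run of Algorithm 2 is also a run of Algorithm 3.

If the matrix in (2.2) is singular, we use the usual limiting convention: $\mathbf p_i^k$ is the normalized projection of $\mathbf p_i^{k-1}$ onto the null space, and $\omega_i^k=0$. The run breaks down if this projection vanishes.

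A step of Algorithm 2 can be written as $\mathbf c^{k+1}=\mathbf c(P^k)$, $P^{k+1}=\Psi(P^k)$, where
$$\mathbf c(P)=J[P]^{-1}\boldsymbol\lambda^*,\qquad \Psi(P)_i\ \parallel\ \operatorname{adj}\big(A(\mathbf c(P))-\lambda_i^*I\big)\,\mathbf p_i .\tag{2.4}$$
This description is valid, and $\Psi$ is analytic in $P$ and in the data, wherever $J[P]$ is nonsingular and the vectors on the right are nonzero.

## 3 The Limits of the Inexact Newton-Like Method

We begin with an inequality that supplies a Lyapunov function for the inexact inverse power step. Write $|M|=(M^2)^{1/2}$.

**LEMMA 3.1.** *Let $M$ be symmetric, nonsingular and indefinite, with eigenvalues $m_j$, and let*
$$\tau_0=\min_{m_a<0<m_b}\frac{|m_a+m_b|}{m_b-m_a}.$$
*If $\|\mathbf p\|=1$ and $\mathbf p^TM\mathbf p=0$, then $(\mathbf p^T|M|\mathbf p)^2\le(1-\tau_0^2)\|M\mathbf p\|^2$.*

PROOF. Take $M$ diagonal, and put $\rho=\mathbf p^T|M|\mathbf p$ and $w_j=|m_j|p_j^2/\rho$. The $w_j$ sum to $1/2$ over the negative eigenvalues and to $1/2$ over the positive ones. Summing over $m_a<0<m_b$, we therefore have $\sum4w_aw_b=1$ and
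$$\frac1\rho=\sum4w_aw_b\frac{|m_a|^{-1}+|m_b|^{-1}}2,\qquad \frac{\|M\mathbf p\|^2}\rho=\sum4w_aw_b\frac{|m_a|+|m_b|}2 .$$
By the Cauchy–Schwarz inequality,
$$\frac{\|M\mathbf p\|}\rho\ge\sum4w_aw_b\frac{|m_a|+|m_b|}{2\sqrt{|m_am_b|}}\ge(1-\tau_0^2)^{-1/2}.\qquad\square$$

**THEOREM 3.2.** *Suppose that $\mathbf c^k\to\bar{\mathbf c}$ and $\mathbf r^k\to\mathbf 0$ in Algorithm 3. Then for every $i$ there are eigenvalues $\mu\le\mu'$ of $A(\bar{\mathbf c})$, possibly the same one, such that*
$$|2\lambda_i^*-\mu-\mu'|\le\tau(\mu'-\mu).\tag{3.1}$$
*Conversely, if $\bar{\mathbf c}$ has this property, then for a suitable tuple $P^0$, Step 2 of Algorithm 3 admits the run $\mathbf c^k=\bar{\mathbf c}$, $\mathbf r^k=\mathbf 0$, $k\ge1$.*

PROOF. Fix $i$, drop it from the notation, and put $M=A(\bar{\mathbf c})-\lambda^*I$. If $M$ is singular, take $\mu=\mu'=\lambda^*$. Otherwise the $\mathbf v^k$ are bounded for large $k$, so (2.2) gives $M\mathbf v^k=\mathbf p^{k-1}+\mathbf t^k+o(1)$. Thus $\mathbf p^{k-1}$ is within $\tau+o(1)$ of the line through $M\mathbf p^k$. With $\rho_k=(\mathbf p^k)^T|M|\mathbf p^k$, the Cauchy–Schwarz inequality yields
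$$\rho_{k-1}\rho_k\ge\big((\mathbf p^{k-1})^TM\mathbf p^k\big)^2\ge(1-\tau^2-o(1))\|M\mathbf p^k\|^2 .$$
By (2.1) and (2.3), $(\mathbf p^k)^TM\mathbf p^k\to0$. Hence $M$ is indefinite, and Lemma 3.1 applies at every accumulation point of $\mathbf p^k$. This gives $\rho_k^2\le(1-\tau_0^2+o(1))\|M\mathbf p^k\|^2$, and therefore
$$\limsup_{k\to\infty}\frac{\rho_k}{\rho_{k-1}}\le\frac{1-\tau_0^2}{1-\tau^2}.$$
Since $\rho_k\ge\|M^{-1}\|^{-1}$, the left side is at least one. Thus $\tau_0\le\tau$, which is (3.1).

For the converse, if $\lambda^*$ is an eigenvalue, keep $\mathbf p^k$ equal to a corresponding eigenvector. Otherwise $a=\lambda^*-\mu$ and $b=\mu'-\lambda^*$ are positive. Take unit eigenvectors $\mathbf q,\mathbf q'$ for $\mu,\mu'$ and put
$$\mathbf p^\pm=(\sqrt b\,\mathbf q\pm\sqrt a\,\mathbf q')/\sqrt{a+b}.$$
Then $(\mathbf p^\pm)^TM\mathbf p^\pm=0$, and the distance from $\mathbf p^\mp$ to the line through $M\mathbf p^\pm$ is $|a-b|/(a+b)\le\tau$. So $\mathbf p^k$ may alternate between $\mathbf p^+$ and $\mathbf p^-$. □

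For $\tau=1/4$, a given eigenvalue need only lie in the middle quarter of some interval between two eigenvalues of the limit. In the runs just constructed, both the step and the Rayleigh quotient residual $J_k\mathbf c^k-\boldsymbol\lambda^*$ vanish. At a non-solution, however, $\omega_k$ does not vanish, and this suggests a remedy.

**Algorithm 4: The Safeguarded Inexact Newton-Like Method**

*Proceed as in Algorithm 3 with $\tau=1/4$, but replace Step 2(c) by the following. Put $\mathbf f^k=J_k\mathbf c^k-\boldsymbol\lambda^*$ and $\tilde f_i^k=\operatorname{sgn}(f_i^k)\max\{|f_i^k|,\omega_i^k/2\}$, with $\operatorname{sgn}0=1$. Solve*
$$J_k(\mathbf c^{k+1}-\mathbf c^k)=-\tilde{\mathbf f}^k+\mathbf r^k,\qquad\|\mathbf r^k\|\le\min\{\omega_k^\beta,\ \omega_k/4\}.$$

**THEOREM 3.3.** *In Algorithm 4, for every $k\ge1$,*
$$\max_i\min_j|\lambda_i^*-\lambda_j(\mathbf c^k)|\le5\kappa\|\mathbf c^{k+1}-\mathbf c^k\|.$$
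*Hence any limit solves the IEP. If $\mathbf c^0$ is close enough to a solution $\mathbf c^*$ with nonsingular $J(\mathbf c^*)$, then the iterates converge to $\mathbf c^*$ with rate $\beta$.*

PROOF. By (2.2), $\|(A(\mathbf c^k)-\lambda_i^*I)\mathbf p_i^k\|\le5\omega_k/4$. Also $\|J_k(\mathbf c^{k+1}-\mathbf c^k)\|\ge\omega_k/2-\omega_k/4$. This proves the bound. At a limit, the $n$ distinct numbers $\lambda_i^*$ are then all eigenvalues.

By [4, Lemma 4.6 and Theorem 4.7], a run of Algorithm 3 with $\tau=1/4$ started near $\mathbf c^*$ converges with rate $\beta$, and all its $P^k$ lie within $O(\|\mathbf c^0-\mathbf c^*\|)$ of $Q(\mathbf c^*)$. In such a run,
$$|f_i^k|=\omega_i^k\,|(\mathbf p_i^k)^T(\mathbf p_i^{k-1}+\mathbf t_i^k)|\ge\omega_i^k/2,$$
so $\tilde{\mathbf f}^k=\mathbf f^k$. By induction, every step of Algorithm 4 is a step of Algorithm 3. □

## 4 Convergence Analysis

We now show that solving the inner systems exactly does not remove the difficulty. Call $\bar{\mathbf c}$ a *false limit* if it is not a solution, $A(\bar{\mathbf c})$ has simple eigenvalues, and (3.1) holds for every $i$ with $\tau=0$.

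Let $S$ be the set of $i$ for which $\lambda_i^*$ is not an eigenvalue of $A(\bar{\mathbf c})$. For $i\in S$, choose eigenvalues $\lambda_i^*-g_i$ and $\lambda_i^*+g_i$, $g_i>0$, with unit eigenvectors $\mathbf a_i$ and $\mathbf b_i$, and put $\mathbf p_i^\pm=(\mathbf a_i\pm\mathbf b_i)/\sqrt2$. For $i\notin S$, let $\mathbf p_i^\pm$ be the eigenvector for $\lambda_i^*$. With $M_i=A(\bar{\mathbf c})-\lambda_i^*I$, we have
$$J[P^\pm]\bar{\mathbf c}=\boldsymbol\lambda^*,\qquad M_i\mathbf p_i^\pm=-g_i\mathbf p_i^\mp\quad(i\in S).\tag{4.1}$$
If both $J[P^\pm]$ are nonsingular, then $\Psi(P^\pm)=P^\mp$. We call this cycle *attracting* if, in addition, the derivative of $\Psi\circ\Psi$ at $P^+$ has spectral radius less than one. A false limit is attracting if it has an attracting cycle.

Write $J[P^\pm]=\bar J\pm\Gamma$. The rows of $\Gamma$ outside $S$ vanish, and $\Gamma_{ij}=\mathbf a_i^TA_j\mathbf b_i$ for $i\in S$. The cycle is *nondegenerate* if $\bar J$ is nonsingular. In that case we define the principal submatrix
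$$K=[\Gamma\bar J^{-1}]_{S,S}.$$

**THEOREM 4.1.** *A nondegenerate cycle is attracting if and only if $\lambda_i^*\pm g_i$ are neighbouring eigenvalues of $A(\bar{\mathbf c})$ for each $i\in S$, and*
$$\operatorname{Re}z^2>5\quad\text{for every eigenvalue $z$ of $K$.}\tag{4.2}$$

PROOF. We have $\det J[P^\pm]=\det(I\pm K)\det\bar J$. If one of these vanishes, both sides of the equivalence are false. Assume that neither does.

Represent directions near $\mathbf p_i^\pm$ by $\mathbf p_i^\pm+(\xi_i/g_i)\mathbf p_i^\mp+\mathbf y_i$ with $\mathbf y_i\perp\mathbf a_i,\mathbf b_i$ if $i\in S$, and by $\mathbf p_i^\pm+\mathbf y_i$ with $\mathbf y_i\perp\mathbf p_i^\pm$ if $i\notin S$. Primes denote the coordinates of $\Psi(P)$ near $P^\mp$. Put $\mathbf h=\mathbf c(P)-\bar{\mathbf c}$. The following equations hold to first order.

By (4.1), the Jacobian equations $\mathbf p_i^T(M_i+A(\mathbf h))\mathbf p_i=0$ give $(J[P^\pm]\mathbf h)_i=2\xi_i$ on $S$, and $(\bar J\mathbf h)_i=0$ off $S$. Thus $\mathbf h$ depends only on $\boldsymbol\xi$, and
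$$(I\pm K)(\bar J\mathbf h)_S=2\boldsymbol\xi .$$
For $i\in S$, the inverse power step says that $M_i+A(\mathbf h)$ maps the new vector to a multiple of the old one, the multiple being $-g_i$ at zeroth order. The component along $\mathbf p_i^\mp$ gives $\xi_i'=\xi_i+(J[P^\mp]\mathbf h)_i$. Hence
$$\boldsymbol\xi'=\boldsymbol\xi+2(I\mp K)(I\pm K)^{-1}\boldsymbol\xi=(3I\mp K)(I\pm K)^{-1}\boldsymbol\xi .$$
The component orthogonal to $\mathbf a_i,\mathbf b_i$ gives $\mathbf y_i'=-g_iM_i^{-1}\mathbf y_i$ plus a linear function of $\boldsymbol\xi$. For $i\notin S$, $\operatorname{adj}M_i$ has rank one, so $\mathbf y_i'$ depends on $\boldsymbol\xi$ alone.

The derivative of $\Psi\circ\Psi$ is therefore block triangular. Apart from zeros, its eigenvalues are
$$\frac{9-z^2}{1-z^2}\qquad\text{and}\qquad\frac{g_i^2}{(\mu-\lambda_i^*)^2},$$
where $z$ is an eigenvalue of $K$, $i\in S$, and $\mu\ne\lambda_i^*\pm g_i$ is an eigenvalue of $A(\bar{\mathbf c})$. Finally, $|9-z^2|<|1-z^2|$ is equivalent to $\operatorname{Re}z^2>5$. □

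In the Rayleigh quotient iteration the parameter multiplies the identity. This corresponds to $K=0$ and to the unstable multiplier $9$.

We shall use the following standard fact. Suppose that a map, analytic in its variable and in some parameters, has a fixed point where its derivative has spectral radius less than one. Then, in a suitable norm, a small closed ball about that point is mapped contractively into its own interior for all nearby parameters.

**COROLLARY 4.2.** *Let $P^\pm$ be a nondegenerate attracting cycle. There is a neighbourhood $U$ of the cycle such that, for all data close to $(A_1,\dots,A_n,\boldsymbol\lambda^*)$, every run of Algorithm 2 that enters $U$ converges R-linearly to an attracting false limit near $\bar{\mathbf c}$.*

PROOF. The $n$ eigenvalue and midpoint equations defining $\bar{\mathbf c}$ have Jacobian $\bar J$. By the implicit function theorem, the false limit and its cycle persist and vary continuously with the data. The perturbed $P^+$ is thus the unique fixed point of $\Psi\circ\Psi$ in the ball above, and likewise for $P^-$. By (4.1), $\mathbf c(P)$ equals the perturbed false limit at both points. □

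Next we count these attractors. A GOE matrix is a symmetric matrix whose entries on and above the diagonal are independent centred Gaussians, of variance $1$ on the diagonal and $1/2$ off it. For the rest of this section, $A_1,\dots,A_n$ are independent GOE matrices and $n\ge3$.

Choose $m\ge1$ of the disjoint pairs $\{1,2\},\{3,4\},\dots$, and let $S$ contain one index from each chosen pair. Let $\Theta_S$ be the linear map that replaces each coordinate in $S$ by the mean of its pair, so that $\det\Theta_S=2^{-m}$. Any $\mathbf c$ with simple spectrum is a false limit for the given eigenvalues $\Theta_S\boldsymbol\lambda(\mathbf c)$. Let $\chi_S(\mathbf c)$ be $1$ if it is an attracting one, and $0$ otherwise.

**LEMMA 4.3.** *There is an absolute constant $C>0$ with the following property. Let $\mathbf c\ne\mathbf 0$ and $\boldsymbol\mu=\boldsymbol\lambda(\mathbf c)$. Almost surely on the event $\sum_{i\in S}\mu_i^2\le\|\boldsymbol\mu\|^2/2$,*
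$$\mathbb E\big[\chi_S(\mathbf c)\,|\det J(\mathbf c)|\ \big|\ A(\mathbf c)\big]\ge e^{-Cm^2}\,\mathbb E\big[\,|\det J(\mathbf c)|\ \big|\ A(\mathbf c)\big].$$

PROOF. Let $E$ consist of the columns of $I$ indexed by $S$. Since $\bar J=\Theta_SJ(\mathbf c)$, we have $K=2E^T\Gamma J(\mathbf c)^{-1}E$. An orthogonal change of parameters preserves $K$, $|\det J|$ and the law of the $A_j$. So we may take $\mathbf c=\|\mathbf c\|\mathbf e_1$ and condition on $A_1$. In its eigenbasis, $A_2,\dots,A_n$ are still independent GOE matrices. Hence
$$J(\mathbf c)=[\,\boldsymbol\mu/\|\mathbf c\|,\ X\,],\qquad E^T\Gamma=[\,\mathbf 0,\ Y/\sqrt2\,],$$
where all entries of $X$ and $Y$ are independent standard Gaussians.

Choose a matrix $Z$ with orthonormal columns spanning $\boldsymbol\mu^\perp$ such that $Z^TE=\binom R0$, with $R$ of order $m$. Then $R^TR=I-\boldsymbol\mu_S\boldsymbol\mu_S^T/\|\boldsymbol\mu\|^2$, so $\|R\|\le1$ and $\|R^{-1}\|\le\sqrt2$. Split $Z^TX=\binom{X_1}{X_2}$ in the same way, and let the columns of $V$ be an orthonormal basis of $\ker X_2$. The $m\times m$ matrices $G=X_1V$ and $H=YV$ are standard Gaussian, independent of each other and of $X_2$. The last $n-1$ rows of $J(\mathbf c)^{-1}E$ are $(Z^TX)^{-1}Z^TE=VG^{-1}R$. Therefore
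$$K=\sqrt2\,HG^{-1}R,\qquad|\det J(\mathbf c)|=\frac{\|\boldsymbol\mu\|}{\|\mathbf c\|}\det(X_2X_2^T)^{1/2}\,|\det G| .$$

Consider the event
$$\|G-\sqrt m\,I\|\le\varepsilon\sqrt m,\qquad\|H-3\sqrt{m/2}\,R^{-1}\|\le\varepsilon\sqrt m .\tag{4.3}$$
On it $\|K-3I\|=O(\varepsilon)$, so (4.2) holds for a small absolute $\varepsilon\le1/2$. Moreover $|\det G|\ge2^{-m}m^{m/2}\ge2^{-m}\mathbb E|\det G|$ there, because $\mathbb E(\det G)^2=m!$.

It remains to bound the probability of (4.3). Shifting and then rescaling the Gaussian density gives, for any fixed $B$,
$$\Pr(\|G-B\|\le\varepsilon\sqrt m)\ge e^{-\|B\|_F^2/2}(\varepsilon/4)^{m^2}\Pr(\|G\|\le4\sqrt m).$$
The last probability is at least $1/2$, since $\mathbb E\|G\|\le2\sqrt m$ [6]. Both centres in (4.3) satisfy $\|B\|_F^2\le9m^2$. So (4.3) has probability at least $e^{-O(m^2)}$. □

We combine this estimate with the area formula, as in the Kac–Rice method [1].

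**THEOREM 4.4.** *Let $\boldsymbol\lambda^*$ be the spectrum of a further independent GOE matrix. Let $N_s$ be the number of solutions of the IEP and $N_f$ the number of attracting false limits. Then $0<\mathbb EN_s<\infty$, and there is an absolute constant $\gamma>0$ such that*
$$\mathbb EN_f\ge n^{\gamma\log n}\,\mathbb EN_s\qquad\text{for all sufficiently large }n.$$

PROOF. On increasing vectors, $\boldsymbol\lambda^*$ has a density $\varphi(\boldsymbol\mu)$ proportional to $e^{-\|\boldsymbol\mu\|^2/2}\prod_{i<j}(\mu_j-\mu_i)$. Almost surely, $A(\mathbf c)$ has simple spectrum for almost every $\mathbf c$. Fix $m$. The area formula for the Lipschitz maps $\boldsymbol\lambda$ and $\Theta_S\boldsymbol\lambda$ gives
$$\mathbb EN_s=\int\mathbb E\big[\varphi(\boldsymbol\lambda(\mathbf c))\,|\det J(\mathbf c)|\big]\,d\mathbf c,$$
$$\mathbb EN_f\ge2^{-m}\int\mathbb E\Big[\sum_S\varphi(\Theta_S\boldsymbol\lambda(\mathbf c))\,\chi_S(\mathbf c)\,|\det J(\mathbf c)|\Big]\,d\mathbf c .$$
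No false limit is counted twice, since $S=\{i:\lambda_i(\mathbf c)\ne\lambda_i^*\}$. The first integral is clearly positive. By Sard's theorem, almost surely every solution is a nonsingular root of the system $\operatorname{tr}A(\mathbf c)^k=\sum_i(\lambda_i^*)^k$, $1\le k\le n$. So $\mathbb EN_s\le n!$ by Bézout's theorem.

Consider one pair of neighbouring coordinates $x<y$, with all the others fixed. Then $\log\varphi=\log(y-x)+u(x)+u(y)+\text{const}$, where $u$ is concave on $[x,y]$. Replace $x$ or $y$ by $(x+y)/2$, each with probability $1/2$. By concavity, the mean of $\log\varphi$ decreases by at most $\log2$. Do this successively for $m$ chosen pairs and apply the arithmetic–geometric mean inequality. For the $2^m$ sets $S$ belonging to these pairs, we obtain
$$\sum_S\varphi(\Theta_S\boldsymbol\mu)\ge\varphi(\boldsymbol\mu).$$

If $4m\le\lfloor n/2\rfloor$, Markov's inequality shows that at least half of the choices of $m$ pairs carry at most half of $\|\boldsymbol\mu\|^2$. Lemma 4.3 applies to all their sets $S$. Hence
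$$\frac{\mathbb EN_f}{\mathbb EN_s}\ge2^{-m-1}e^{-Cm^2}\binom{\lfloor n/2\rfloor}{m}.$$
For $m=\lfloor\log n/(2C)\rfloor$, the logarithm of the right side is $(1/(4C)-o(1))\log^2n$. □

Theorem 4.4 compares expected numbers of attractors and solutions. It does not measure the basins, nor does it say that each basin contains one of the special tuples $Q(\mathbf c^0)$ used in Step 1. The next two sections take that initialization into account.

## 5 The Toeplitz Problem

In this section $A(\mathbf c)$ is the symmetric Toeplitz matrix with first column $\mathbf c$. Call a vector *even* or *odd* if reversing its entries fixes it or changes its sign. Every $A(\mathbf c)$ preserves both classes. The matrices $C(\omega)=[\cos(j-l)\omega]_{j,l}$ span the family. We need two classical results.

* Every real $n$-tuple is the spectrum of some $A(\mathbf c)$ (Landau [10]).
* A singular positive semidefinite $A(\mathbf c)$ has the form
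$$\sum_ja_jC(\omega_j),\qquad a_j>0,\quad\omega_j\in[0,\pi]\text{ distinct},\tag{5.1}$$
where the number of distinct points $e^{\pm\mathrm i\omega_j}$ equals its rank (Carathéodory, see [8, Chapter 4]).

Identify a vector $\mathbf x$ with the polynomial $x(z)=\sum_lx_lz^{l-1}$. Then $\mathbf x^TC(\omega)\mathbf x=|x(e^{\mathrm i\omega})|^2$, so the null space of (5.1) consists of the polynomials vanishing at all the points $e^{\pm\mathrm i\omega_j}$. We write $T^\dagger$ for the pseudoinverse of $T$.

**LEMMA 5.1.** *Let $n\ge5$. There exist a matrix $T=A(\mathbf c_T)$ with eigenvalues $0=\theta_1=\theta_2=\theta_3<\theta_4<\dots<\theta_n$, corresponding orthonormal eigenvectors $\mathbf u_i$, numbers $\alpha,\psi$ with $0<|\psi|<\alpha/3$, and a vector $\mathbf d$, with the following properties.*

(i) *For every $\mathbf c$, the matrix $B=L(\mathbf c)\equiv[\mathbf u_i^TA(\mathbf c)\mathbf u_j]_{i,j\le3}$ satisfies*
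$$B_{13}=B_{23}=0,\qquad B_{33}=-\alpha B_{11}+(1+\alpha)B_{22}+2\psi B_{12}.\tag{5.2}$$
*The $n$ linear functions $B_{11}$, $B_{22}$, $B_{12}$ and $\mathbf u_i^TA(\mathbf c)\mathbf u_i$, $i\ge4$, are independent.*

(ii) *$L(\mathbf d)$ is diagonal with strictly increasing entries. The numbers $\sigma_i=\mathbf u_i^TA(\mathbf d)T^\dagger A(\mathbf d)\mathbf u_i\ge0$ satisfy $\sigma_2=1$ and $\sigma_3+\alpha\sigma_1=1+2\alpha$.*

PROOF. *Choice of $T$.* A matrix (5.1) of rank $n-3$ has $s$ nodes in $(0,\pi)$ and $s_0$ nodes in $\{0,\pi\}$, where $2s+s_0=n-3$. Its amplitudes and interior nodes make $n-3$ parameters. By Landau's theorem, these finitely many families attain all values $0<\theta_4<\dots<\theta_n$. The case $s=0$ occurs only for $n=5$ and $a_1C(0)+a_2C(\pi)$. There $\theta_4\theta_5=24a_1a_2\le\frac6{25}(\theta_4+\theta_5)^2$, which omits an open set of spectra.

Hence some family with $s\ge1$ attains a set of positive measure. By Sard's theorem it contains a matrix $T$ whose nonzero eigenvalues are simple and have nonsingular Jacobian with respect to the $n-3$ parameters. After moving an interior node $\omega_1$ slightly, we may also assume that $\zeta^n$ is not real, where $\zeta=e^{\mathrm i\omega_1}$.

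*The null space.* Let $\Phi$ be the monic polynomial of degree $n-3$ with roots $e^{\pm\mathrm i\omega_j}$. The null space $N$ of $T$ consists of the products $\Phi g$ with $\deg g\le2$. Let $\mathbf u_1,\mathbf u_2$ be an orthonormal basis of the span of $z\Phi$ and $(1+z^2)\Phi$. These vectors are odd if $\Phi(1)=0$ and even otherwise. Let $\mathbf u_3$ be the normalized vector $(1-z^2)\Phi$. It has the opposite parity, so $B_{13}=B_{23}=0$.

For $A(\mathbf c)=C(\omega)$ we have $B_{ij}=|\Phi(e^{\mathrm i\omega})|^2\ell_i\ell_j$ for $i,j\le2$, where $\ell_1,\ell_2$ form a basis of the affine functions of $\cos\omega$. Also $B_{33}$ is a fixed positive multiple of $|\Phi(e^{\mathrm i\omega})|^2(1-\cos^2\omega)$. Thus $B_{11},B_{22},B_{12}$ are independent, and $B_{33}=\sum_{i,j\le2}W_{ij}B_{ij}$ for a fixed indefinite symmetric matrix $W$. Taking $A(\mathbf c)=I$ gives $\operatorname{tr}W=1$. For the moment, rotate $\mathbf u_1,\mathbf u_2$ so that (5.2) holds with $\psi=0$ and $\alpha>0$.

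The kernel of $L$ has dimension $n-3$. It contains the derivatives of $T$ with respect to the $n-3$ parameters, because the matrices (5.1) are semidefinite. The functions $\mathbf u_i^TA(\mathbf c)\mathbf u_i$, $i\ge4$, are independent on the span of these derivatives by the choice of $T$. So the derivatives form a basis of $\ker L$, and the independence in (i) follows.

*Two facts about $N$.*

(a) If $A(\mathbf d)N=0$, then $A(\mathbf d)$ lies in the span of the $s+s_0$ matrices $C(\omega_j)$. Indeed, the symmetric sequence of its $2n-1$ diagonals then satisfies the linear recurrence with characteristic polynomial $\Phi$.

(b) If $\sigma_1=\sigma_2=\sigma_3=0$, that is, if $A(\mathbf d)N\subseteq N$, then $A(\mathbf d)$ is scalar on $N$. To see this, let $y_l$ be the image of $z^l\Phi$ under $A(\mathbf d)$, for $l=0,1,2$. The Toeplitz structure shows that $y_{l+1}-zy_l$ is a real combination of $1$ and $z^n$. It vanishes at $\zeta$, so it is zero. Thus $y_l=z^ly_0$ and $\deg y_0\le n-3$, which makes $y_0$ a scalar multiple of $\Phi$.

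*Choice of $\mathbf d$.* We claim that the quadratic form
$$F(\mathbf d)=\sigma_3+\alpha\sigma_1-(1+2\alpha)\sigma_2$$
takes both signs on the hyperplane $\mathcal V=\{\mathbf d:L(\mathbf d)_{12}=0\}$.

First vary $\omega_1$. This gives a curve $T+tA(\mathbf d)+t^2A(\mathbf d')+\cdots$ of rank $n-3$. Its Schur complement on $N$ vanishes, so $L(\mathbf d)=0$ and $L(\mathbf d')_{ii}=\sigma_i$. By (5.2), $\sigma_3+\alpha\sigma_1=(1+\alpha)\sigma_2$, and hence $F(\mathbf d)=-\alpha\sigma_2$. If $\sigma_2$ were zero, all three $\sigma_i$ would vanish, and so $A(\mathbf d)N=0$. By (a), this contradicts the independence of the derivatives of $T$. Thus $F(\mathbf d)<0$.

Next, the parity class of $\mathbf u_2$ has dimension at most $s+2$. For $s_0\le1$ this holds because $\lceil n/2\rceil=s+2$. For $s_0=2$ it holds because $\mathbf u_2$ is odd and $n=2s+5$. So the space $\{\mathbf d:A(\mathbf d)\mathbf u_2=\mathbf 0\}\subseteq\mathcal V$ has dimension at least $s+s_0+1$. By (a), it contains a vector $\mathbf d$ with $A(\mathbf d)N\ne0$. For this vector $\sigma_2=0$, while $\sigma_1+\sigma_3>0$ by (b). Thus $F(\mathbf d)>0$, and the claim is proved.

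Now rotate $\mathbf u_1,\mathbf u_2$ by a small nonzero angle, and update $\alpha$, $\psi$, $F$ and $\mathcal V$. Then $0<|\psi|<\alpha/3$, and $F$ still takes both signs on $\mathcal V$. The zeros of such a form span the whole space, so $F$ has a zero $\mathbf d\in\mathcal V$ with $L(\mathbf d)_{11}\ne L(\mathbf d)_{22}$. Choose its sign so that $L(\mathbf d)_{11}<L(\mathbf d)_{22}$. Then (5.2) gives $L(\mathbf d)_{22}<L(\mathbf d)_{33}$. Finally $\sigma_2>0$, since otherwise $F(\mathbf d)=0$ and (b) would make $L(\mathbf d)$ scalar. Scaling $\mathbf d$ gives (ii). □

**THEOREM 5.2.** *For symmetric Toeplitz matrices of order $n\ge5$, there is a nonempty open set of pairs $(\boldsymbol\lambda^*,\mathbf c^0)$ for which Algorithm 2 converges to an attracting false limit. If $n\le4$ and $A(\mathbf c^0)$ has simple eigenvalues, then every convergent run of Algorithm 2 converges to a solution.*

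PROOF. Let $n\ge5$, and use the notation of Lemma 5.1.

*A reduced problem.* Consider the three-parameter family (5.2) with given eigenvalues $(\nu_1,\nu_2,\nu_3)=(0,1,\nu_3)$. For $\nu_3=1+2\alpha$, the matrix $\bar B=\operatorname{diag}(-1,1,1+2\alpha)$ is a false limit with $S=\{1\}$. It is nondegenerate because $\psi\ne0$. Putting $B_{11}=2$ and $B_{22}=B_{33}=0$ in (5.2) gives $K=\alpha/\psi$. By Theorem 4.1, the cycle through
$$X^+=\big((\mathbf u_1+\mathbf u_2)/\sqrt2,\ \mathbf u_2,\ \mathbf u_3\big)$$
is attracting.

*Rescaling.* For small $\eta>0$, take $\lambda_i^*=\theta_i+\eta^2\nu_i$, where $\nu_i=0$ for $i\ge4$. Let $N_i$ be the eigenspace of $T$ for $\theta_i$. Represent the direction of $\mathbf p_i$ by $\mathbf x_i+\eta\mathbf w_i$, with $\mathbf x_i$ a unit vector in $N_i$ and $\mathbf w_i\perp N_i$. For $i\ge4$ we may fix $\mathbf x_i=\mathbf u_i$. With $\mathbf c(P)=\mathbf c_T+\eta^2\mathbf h$, the Jacobian equations become
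$$\mathbf w_i^T(T-\theta_iI)\mathbf w_i+(\mathbf x_i+\eta\mathbf w_i)^T(A(\mathbf h)-\nu_iI)(\mathbf x_i+\eta\mathbf w_i)=0 .$$
By block elimination, the adjugate in (2.4) is a nonzero scalar times
$$\operatorname{adj}(L_i(\mathbf h)-\nu_iI)\,\Pi_i+\eta^2R_i(\mathbf h,\nu_i,\eta^2).$$
Here $\Pi_i$ is the orthogonal projection onto $N_i$, $L_i(\mathbf h)$ is the compression of $A(\mathbf h)$ to $N_i$, and $R_i$ is a polynomial. The adjugate of a $1\times1$ matrix is $1$.

In these coordinates $\Psi$ therefore extends analytically to $\eta=0$. There $\mathbf w_i'=\mathbf 0$ for all $i$, and
$$\mathbf x_i^TB\mathbf x_i=\nu_i-\mathbf w_i^TT\mathbf w_i,\qquad\mathbf x_i'\parallel\operatorname{adj}(B-\nu_iI)\mathbf x_i\qquad(i\le3),\tag{5.3}$$
where $B=L(\mathbf h)$. By Lemma 5.1(i), the extension is valid whenever (5.2) and the first equations in (5.3) determine $B$ uniquely and the three new vectors are nonzero.

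At $\eta=0$ and $\mathbf w=\mathbf 0$, (5.3) is the iteration for the reduced problem. Since $\mathbf w'=\mathbf 0$, the additional coordinates contribute only zero multipliers. Hence there is a ball $U$ about $(X^+,\mathbf 0)$ which $\Psi\circ\Psi$ maps contractively into itself for all $(\eta,\nu_3)$ near $(0,1+2\alpha)$.

We check that its fixed point comes from a false limit. Define $\bar{\mathbf h}$ by $L(\bar{\mathbf h})=\bar B$ and $L_i(\bar{\mathbf h})=0$ for $i\ge4$. Since $\bar B$ has simple eigenvalues, the eigenvalues of $T+\eta^2A(\mathbf h)$ have the form $\theta_i+\eta^2m_i$, with the $m_i$ and the eigenvectors analytic in $(\mathbf h,\eta^2)$ near $(\bar{\mathbf h},0)$. This follows by compressing to the analytic invariant subspace of each eigenvalue group, subtracting $\theta_iI$ and dividing by $\eta^2$, see [9, Chapter II]. The equations
$$(m_1+m_2)/2=0,\qquad m_i=\nu_i\quad(i\ge2)$$
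have nonsingular Jacobian at $(\bar{\mathbf h},0)$, by Lemma 5.1(i) and $\psi\neq0$. Their solution gives a nondegenerate false limit for small $\eta>0$. One point of its cycle has $\mathbf x$ near $X^+$ and $\mathbf w=O(\eta)$, so it is the fixed point in $U$.

*The initial guess.* For small $\delta>0$, choose
$$\mathbf c^0=\mathbf c_T+\eta\sqrt{1-\delta}\,\mathbf d,\qquad\nu_3=1+2\alpha-(\alpha+2\psi)\delta .$$
Since $L(\mathbf d)$ is diagonal and increasing, $A(\mathbf c^0)$ has simple eigenvalues for small $\eta$. As $\eta\to0$, first-order perturbation theory shows that the coordinates of $Q(\mathbf c^0)$ tend to
$$\mathbf x_i=\mathbf u_i,\qquad\mathbf w_i=-\sqrt{1-\delta}\,(T-\theta_iI)^\dagger A(\mathbf d)\mathbf u_i .$$
At this point $\mathbf w_i^TT\mathbf w_i=(1-\delta)\sigma_i$ for $i\le3$. By Lemma 5.1(ii), the unique solution of (5.2) and (5.3) is
$$B_{11}=-(1-\delta)\sigma_1,\quad B_{22}=\delta,\quad B_{12}=-\delta,\quad B_{33}=(1-\delta)\alpha\sigma_1+(1+\alpha-2\psi)\delta .$$
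The last entry is affine in $\delta$ and exceeds $1$ at $\delta=1$. So it differs from $0$ and $1$ for all small $\delta>0$. The three new vectors in (5.3) are
$$B_{33}\delta(\mathbf u_1+\mathbf u_2),\qquad(B_{33}-1)\big(\delta\mathbf u_1+(B_{11}-1)\mathbf u_2\big),\qquad\big((B_{11}-\nu_3)(\delta-\nu_3)-\delta^2\big)\mathbf u_3 .$$
They are nonzero for small $\delta>0$, and their directions tend to $X^+$ as $\delta\to0$.

Fix $\delta$ small enough that $\nu_3$ is in the range allowed above and this image lies in the interior of $U$. Then fix $\eta$ small enough that $P^1$ lies there too. The run converges to the false limit. Any finite number of its steps depends continuously on $(\boldsymbol\lambda^*,\mathbf c^0)$, so Corollary 4.2 gives the required open set.

*Small orders.* Let $n\le4$. Each $\mathbf p_i^0$ is even or odd, the iteration preserves parity, and each parity class has dimension at most two. In a class of dimension one, (2.3) makes the corresponding eigenvalue exact.

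In a class of dimension two, suppose that $\mathbf p_i^k,\mathbf p_j^k$ are orthonormal, as they are for $k=0$. In this basis $A(\mathbf c^{k+1})$ has diagonal $(\lambda_i^*,\lambda_j^*)$ and some off-diagonal entry $b_k$. With $\Delta=\lambda_j^*-\lambda_i^*$, the next vectors are parallel to $(\Delta,-b_k)$ and $(b_k,\Delta)$, so they are again orthonormal. The Rayleigh quotients of $A(\mathbf c^{k+2})$ and $A(\mathbf c^{k+1})$ at $\mathbf p_i^{k+1}$ differ by $\Delta b_k^2/(\Delta^2+b_k^2)$. Convergence of $\mathbf c^k$ thus forces $b_k\to0$, and the limit has the eigenvalues $\lambda_i^*$ and $\lambda_j^*$. □

## 6 A Numerical Example

We end with an example, computed in exact arithmetic, in which Algorithm 1 succeeds and Algorithm 2 fails from the same initial guess. Let $\boldsymbol\lambda^*=(0,2,8,10)^T$, $\mathbf c^0=\mathbf e_1$, and
$$A_1=\begin{pmatrix}5&-4&-2&2\\-4&5&2&-2\\-2&2&24&9\\2&-2&9&24\end{pmatrix},\qquad A_2=\operatorname{diag}(-2,2,8,12),$$
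$$A_3=\begin{pmatrix}2&1\\1&0\end{pmatrix}\oplus\begin{pmatrix}0&0\\0&-2\end{pmatrix},\qquad A_4=\begin{pmatrix}-1&1\\1&1\end{pmatrix}\oplus\begin{pmatrix}0&0\\0&0\end{pmatrix}.$$
The eigenvalues of $A_1$ are $1,7,17,33$, with eigenvectors $(1,1,0,0)$, $(2,-2,1,-1)$, $(1,-1,-2,2)$ and $(0,0,1,1)$. The Rayleigh quotients of $A_2$ at these vectors are $0,2,8,10$, so both methods give $\mathbf c^1=\mathbf e_2$. Table 6.1 shows how they continue.

| $k$ | $\mathbf c^k$, Algorithm 1 | spectrum | $\mathbf c^k$, Algorithm 2 | spectrum |
|---|---|---|---|---|
| $1$ | $(0,1,0,0)$ | $-2,2,8,12$ | $(0,1,0,0)$ | $-2,2,8,12$ |
| $2$ | $(0,1,1,0)$ | $1\pm\sqrt2,8,10$ | $(0,1,0,0)$ | $-2,2,8,12$ |
| $\ge3$ | $(0,1,1,2^{-1/2}-1)$ | $0,2,8,10$ | $(0,1,0,0)$ | $-2,2,8,12$ |

Table 6.1: Iterates of Algorithms 1 and 2.

The Jacobians met by Algorithm 1 have determinants of modulus $152$, $32$ and $32\sqrt2$. The last of them is also the Jacobian at the solution.

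In Algorithm 2, $P^1$ is the point $P^-$ of the cycle with $S=\{1,4\}$ and $(\mathbf a_1,\mathbf b_1,\mathbf a_4,\mathbf b_4)=(\mathbf e_1,\mathbf e_2,\mathbf e_3,\mathbf e_4)$. The nonzero rows of $\Gamma$ are $(-4,0,1,1)$ and $(9,0,0,0)$, and
$$\bar J=\begin{pmatrix}5&0&1&0\\5&2&0&1\\24&8&0&0\\24&10&-1&0\end{pmatrix},\qquad\det\bar J=8,\qquad K=\begin{pmatrix}9&8\\-9&-9\end{pmatrix}.$$
Since $K^2=9I$, the cycle is attracting by Theorem 4.1.

By Corollary 4.2 and the local convergence of Newton's method, the outcome survives all small changes of the symmetric matrices $A_j$, of $\boldsymbol\lambda^*$ and of $\mathbf c^0$. Algorithm 1 converges to a solution, while Algorithm 2 converges to a matrix whose two extreme eigenvalues are each wrong by about $2$.
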